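# The Limits of Poisson Learning: A Liouville Theorem and the Critical Label Rate on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how low a label rate Poisson learning can tolerate on a sparse random graph with two classes. The graph is $d$-regular, and a fraction $\phi$ of its edges join the classes. As $\phi\to0$ there is a sharp transition at the label rate
$$\beta_c=\exp\Big(-(1+o(1))\,\frac{\log(d-1)\,\log(1/\phi)}{2\phi}\Big).$$
Above it, Poisson learning with random labels classifies almost every vertex correctly. Below it, every function that is harmonic off the labeled set performs like a random guess, even if the sources, their strengths and the decision threshold are chosen with knowledge of the true classes. Poisson learning is therefore optimal among harmonic methods, and all of them degenerate at vanishing label rates. The lower bound is a quantitative Liouville theorem for random graphs. We also prove that a single Poisson MBO step removes the degeneracy.

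## 1 Introduction

Graph-based classifiers spread a few known labels over a similarity graph. The classical way to do so is harmonic extension, known as Laplace learning (Zhu et al., 2003). When labels are scarce the extension is nearly flat, and the resulting classifier can be useless (Nadler et al., 2009; El Alaoui et al., 2016).

Calder et al. (2020a) attributed this failure to a constant bias. Their method, *Poisson learning*, treats the labels as point sources in a graph Poisson equation, and it performs remarkably well with one label per class. Other remedies center the solution (de Lara & Bonald, 2020; see also Nguyen, 2022) or strengthen the edges at the labels (Shi et al., 2017). Each of these methods returns a function that is harmonic away from the labels and their neighbors. We call them *harmonic methods*.

The available theory mainly concerns continuum limits on geometric graphs. Calder et al. (2020b) found the label rate at which Laplace learning flattens, and Bungert et al. (2024) proved convergence rates for Poisson learning. Such results do not say whether the predicted classes are right. Accuracy has been studied on block models. De Lara & Bonald (2020) treat a complete weighted graph, Avrachenkov et al. (2018) treat PageRank with growing degrees, and Banerjee et al. (2023) treat PageRank on sparse directed graphs with a substantial fraction of seeds. On sparse models above the Kesten–Stigum bound, suitable local algorithms succeed at every positive label rate (Kanade et al., 2016). To our knowledge, it was not known whether Poisson learning does too, or whether another choice of sources could do better.

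In this paper we answer both questions for a regular block model. Poisson learning is accurate down to label rates exponentially small in $1/\phi$. There it meets a second degeneracy, which no centering, reweighting or active choice of labels can repair. Our main result, Theorem 2.3, states that *every* function that is harmonic outside a small set has nearly the same distribution on both classes. Its closest relative is the theorem of Backhausz & Szegedy (2019) that all almost eigenvectors of a random regular graph are nearly Gaussian. That theorem uses the $\ell^2$ normalization, under which our functions are negligible at most vertices. Classification depends on their signs at exactly those vertices.

Section 2 describes the model and states the results, and Section 3 concludes. All proofs are in Appendix A.

## 2 Poisson learning on a sparse block model

Fix $d\ge3$ and a rational $\phi\in(0,\frac12)$. The vertex set $X$ consists of two classes $X_+,X_-$ of size $n/2$, and $\sigma(x)=\pm1$ is the class of $x$. Give each vertex $d$ half-edges. The multigraph $G$ is a uniformly random pairing of the half-edges in which exactly a fraction $\phi$ of the edges join $X_+$ to $X_-$. We let $n\to\infty$ along the values for which such pairings exist, with all other parameters fixed. *With high probability* refers to this limit. Set
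$$q=d-1,\qquad \lambda=1-2\phi,\qquad \kappa=\frac{\log(1/\lambda)}{\log q}.$$

The graph Laplacian is $\mathcal Lu(x)=\sum_{y\sim x}(u(x)-u(y))$, with neighbors counted with multiplicity. We call $u$ harmonic at $x$ if $\mathcal Lu(x)=0$. The accuracy of $u:X\to\mathbb R$ is
$$\operatorname{acc}(u)=\tfrac1n\,\#\{x:\sigma(x)u(x)>0\}.$$

At *label rate* $\beta$, each vertex is labeled independently with probability $\beta$. Let $\xi$ be the indicator of the labeled set and $\bar y$ the mean of $\sigma$ over it. With two classes, Poisson learning classifies by the sign of the solution of
$$\mathcal Lu=\xi\,(\sigma-\bar y),\qquad \sum_xu(x)=0. \tag{2.1}$$

### 2.1 Random walk interpretation

We begin with a heuristic. Around a typical vertex, $G$ looks like a $d$-regular tree. At distance $k$ the Green's function of the random walk is proportional to $q^{-k}$, and the correlation between classes is $\lambda^k$.

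The nearest labels lie at distance $k\approx\log_q(1/\beta)$. There are only a few of them, their classes are nearly random, and each contributes about $\pm\beta$ to $u$. The labels at a larger distance $j$ are numerous and together contribute about $\beta\lambda^j$, with the correct sign. Summing over $j\ge k$ gives a signal of order $\beta^{1+\kappa}/\phi$. The signal-to-noise ratio should therefore be $\beta^\kappa/\phi$. The next theorem confirms the positive side of this prediction.

**Theorem 2.1.** *Assume $\kappa\le1/5$. The accuracy of the solution of (2.1) converges in probability to a number $\mathrm{Acc}_P(\phi,\beta)$. There are $C,c>0$, depending only on $d$, such that*
$$\mathrm{Acc}_P\ge1-C\phi\beta^{-\kappa}\quad\text{if }\beta\le\phi, \tag{2.2}$$
$$\mathrm{Acc}_P\ge\tfrac12+c\beta^{\kappa}\quad\text{if }\beta^\kappa\le\phi\text{ and }\beta\le c. \tag{2.3}$$

For $d=10$, the assumption $\kappa\le1/5$ allows every $\phi\le0.17$.

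Success at exponentially small label rates is not special to this model.

**Proposition 2.2.** *Consider any connected weighted graph on $n$ vertices, with invariant distribution $\pi$ and two classes satisfying $\pi(X_\pm)\ge1/3$. Let $\phi$ be the fraction of edge weight between the classes, and let $\gamma$ be the third smallest eigenvalue of the random walk Laplacian. In each class, draw $m$ labels independently from $\pi$ conditioned on that class. Then Poisson learning satisfies*
$$\mathbb E\,\pi\{\sigma u\le0\}\le C\,\frac\phi\gamma\,\log\Big(2+\frac nm\Big),$$
*where $C$ is an absolute constant.*

This is a short consequence of the spectral approximation used by Peng et al. (2015). It parallels a PageRank bound of Allen-Zhu et al. (2013).

### 2.2 Harmonic methods at low label rates

The noise above comes from a few nearby labels, so one might hope to cancel it by placing and weighting the sources carefully. This is impossible. Let $F_\pm$ be the distribution function of the values of $u$ on $X_\pm$, and define
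$$\operatorname{sep}(u)=\sup_{y\in\mathbb R}|F_+(y)-F_-(y)|.$$
Then $\operatorname{acc}(u-y)\le\frac12+\frac12\operatorname{sep}(u)$ for every threshold $y$.

**Theorem 2.3 (Liouville theorem).** *For $d\ge3$ and $\delta\in(0,1)$ there is $C=C(d,\delta)$ with the following property. For all $\phi$ and $\beta\in(0,1)$, with high probability, every $u:X\to\mathbb R$ that is harmonic at all but at most $\beta n$ vertices satisfies*
$$\operatorname{sep}(u)\le\frac C\phi\,\beta^{(1-\delta)\min\{\kappa,\,1/5\}}.$$

No bound on $u$ is assumed, and both $u$ and its exceptional set may depend on $G$ and $\sigma$. The theorem covers Laplace learning with hard or soft constraints, its centered versions, Poisson learning with arbitrary source weights, and any of these with actively chosen labels. With $(d+1)\beta$ in place of $\beta$, it covers the method of Shi et al. (2017).

Let $\mathrm{Acc}_*(\phi,\beta)=\limsup_n\mathbb E\sup_u\operatorname{acc}(u)$, where $u$ ranges over all functions harmonic outside at most $2\beta n$ vertices. The factor $2$ accommodates fluctuations in the number of random labels, so that $\mathrm{Acc}_P\le\mathrm{Acc}_*$.

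**Corollary 2.4.** *Let $\beta_c=\phi^{1/\kappa}$.*

1. *Fix $a>0$, set $\beta=\beta_c^{\,a}$, and let $\phi\to0$. If $a<1$ then $\mathrm{Acc}_P\to1$. If $a>1$ then $\mathrm{Acc}_*\to\frac12$.*
2. *Fix $\phi$ with $\kappa\le1/5$. As $\beta\to0$, both $\mathrm{Acc}_P$ and $\mathrm{Acc}_*$ equal $\frac12+\beta^{\kappa+o(1)}$.*
3. *For every fixed $\phi$, $\mathrm{Acc}_*\to\frac12$ as $\beta\to0$. In particular, no harmonic method with $o(n)$ labels is asymptotically better than guessing.*

Since $\kappa\sim2\phi/\log q$ as $\phi\to0$, this $\beta_c$ is the rate given in the abstract.

The proof of Theorem 2.3 has three parts. Local sparsity of $G$ controls the tails of any nearly harmonic function. A resampling argument then shows, for all such functions at once, that the contributions arriving at a vertex from different directions are nearly independent. This gives an approximate fixed point equation of the type studied by Durrett & Liggett (1983), in which the difference between the classes contracts by $\lambda$ at each scale. The second part combines edge switching, as used for instance by Bauerschmidt et al. (2019), with the covering arguments of statistical learning theory.

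### 2.3 The Poisson MBO step

Calder et al. (2020a) also proposed refining Poisson learning by alternating diffusion with volume-constrained thresholding. Thresholding destroys harmonicity, so Theorem 2.3 does not apply to the result.

We consider one such step, started from the Poisson classification. With $u$ from (2.1), set
$$v_0=\operatorname{sign}u,\qquad v_{j+1}=v_j-\tfrac1d\big(\mathcal Lv_j-\xi(\sigma-\bar y)\big),$$
and assign to $X_+$ the $n/2$ vertices where $v_t$ is largest. Let $\rho=2\sqrt q/d$.

**Theorem 2.5.** *Assume $\kappa\le1/5$ and take $t=\lceil\log\beta/\log\rho\rceil$. The fraction $\mathrm{err}$ of misclassified vertices satisfies*
$$\limsup_{\beta\to0}\ \limsup_{n\to\infty}\ \mathbb E\,\mathrm{err}\le\frac{8\phi}{q\lambda^2-1}.$$

For example, take $d=10$ and $\phi=0.03$. As $\beta\to0$, the accuracy of Poisson learning tends to 50%, while after one MBO step it exceeds 96%.

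## 3 Conclusion

On the regular block model, Poisson learning attains the critical label rate of the whole class of harmonic methods. Below that rate, harmonicity itself is the obstruction, and the MBO step changes failure into success.

Our lower bound concerns two balanced classes on a locally tree-like graph. It does not apply to geometric graphs of fixed dimension, to $p$-harmonic functions, or to iterations stopped early. We do not expect the constant $1/5$ to be optimal.

## Appendix A. Proofs

Constants $C,c>0$ may change from line to line. Unless stated otherwise they depend only on $d$, and in the proof of Theorem 2.3 also on $\delta$.

### A.1 Properties of the graph

Let $H=H_+\cup H_-$ be the set of half-edges, split by class, and let $N=|H_\pm|=dn/2$.

**Lemma A.1.** *For $\eta\in(0,1)$ there is $\alpha_1(\eta,d)>0$ such that the following hold with high probability.*

- *(a) For a fixed radius, the ball around all but $\sqrt n$ vertices is a tree.*
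- *(b) Every set of $k\le\alpha_1n$ vertices spans at most $(1+\eta)k$ edges.*
- *(c) The second smallest eigenvalue of $\mathcal L$ is at least $\gamma_0(d,\phi)>0$.*

*Proof.* Generate $G$ by applying independent uniform permutations of $H_+$ and $H_-$ to one fixed admissible pairing. Any $j\le N/4$ given disjoint pairs then all occur with probability at most $N^j(N-2j)^{-2j}\le(4/N)^j$. So the expected number of cycles of any fixed length is bounded, which gives (a).

With $j=\lfloor(1+\eta)k\rfloor+1$, the expected number of $k$-sets violating (b) is at most
$$\binom nk\binom{(dk)^2}j\Big(\frac4N\Big)^j\le\big(C(k/n)^\eta\big)^k.$$
For small $\alpha_1$, the sum over $k\le\alpha_1n$ tends to zero.

For (c), by Cheeger's inequality it suffices to show that each vertex set $V$ with $|V|\le n/2$ has at least $c'|V|$ boundary edges, for some $c'(d,\phi)>0$. If $|V|\le\alpha_1n$, this follows from (b) with $\eta=1/4$. Otherwise put $a_\pm=|V\cap X_\pm|$ and $\zeta=\min\{\alpha_1,\phi\}/10$. If both $a_\pm$ are within $\zeta n$ of $\{0,n/2\}$, then $V$ differs from one class by at most $2\zeta n$ vertices, and it has at least $\phi dn/4$ boundary edges.

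In the remaining case, $Q=\binom{n/2}{a_+}\binom{n/2}{a_-}$ is exponentially large in $n$. In the fixed pairing, the half-edges of $V$ correspond to a uniform choice among $Q'=\binom N{da_+}\binom N{da_-}\ge Q^d$ sets. A set with at most $c'n$ boundary edges consists of at most $c'n$ single half-edges, $i_\pm$ whole pairs inside $H_\pm$, and $i_0$ whole crossing pairs. Here $|2i_\pm+i_0-da_\pm|\le c'n$. Vandermonde's identity gives
$$\binom{(1-\phi)N/2}{i_\pm}^2\binom{\phi N}{i_0}\le\binom N{2i_\pm+i_0}.$$
Hence the number of such sets is at most $e^{\epsilon n+O(\log n)}\sqrt{Q'}$, where $\epsilon\to0$ as $c'\to0$. The expected number of bad sets $V$ with given $a_\pm$ is at most $e^{\epsilon n+O(\log n)}Q^{1-d/2}$. This is exponentially small when $c'$ is small. ∎

### A.2 Proofs for Section 2.1

We use the broadcast process on the $d$-regular tree with root $o$ (see Evans et al., 2000). Open each edge with probability $\lambda$, and give each open cluster an independent uniform sign $\sigma$. Let $\xi_v$ be independent Bernoulli($\beta$) variables.

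When bounded neighborhoods of two random vertices of $G$ are explored, each new edge joins the classes with conditional probability $\phi+o(1)$. It reaches a new vertex with conditional probability $1-o(1)$. By the second moment method, $(G,\sigma,\xi)$ converges locally in probability to this marked tree.

Assume $\kappa\le1/5$, so that $q\lambda^2\ge2^{3/5}$. Let $n_k$ be the number of vertices at level $k$, and put
$$W_k=\frac1{n_k\lambda^k}\sum_{|v|=k}\sigma_v.$$
This is the Kesten–Stigum martingale. Its $k$th increment has variance $(1-\lambda^2)/(n_k\lambda^{2k})$. It therefore has an $L^2$ limit $W=W_\infty$, and
$$\mathbb E(W_k-\sigma_o)^2\le\frac{4\phi}{q\lambda^2-1}\le C\phi\qquad(k\le\infty). \tag{A.1}$$

Let $\mathcal H$ be the space of square integrable functions of the marked tree that are odd in $\sigma$ and invariant under automorphisms fixing $o$. Write $F_v$ for the value of $F$ when the root is moved to $v$. The operator $PF=d^{-1}\sum_{v\sim o}F_v$ is self-adjoint on $\mathcal H$.

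**Lemma A.2.** *We have $PW=\omega W$, where $\omega=(q\lambda+\lambda^{-1})/d<1$. On $W^\perp$ we have $\|P\|\le\rho$.*

*Proof.* Counting paths gives $dPW_k=q\lambda W_{k+1}+\lambda^{-1}W_{k-1}$ for $k\ge2$. This proves the first claim.

Let $F\in\mathcal H$ depend only on the ball of radius $R$. By oddness and invariance, $\mathbb E[F\mid\sigma_v]=b\sigma_v$ for all $|v|=R$, with a single constant $b$. The Markov property gives $\langle F,W\rangle=b\lambda^{-R}$ and
$$\mathbb E\,F_oF_v=b^2\lambda^{|v|-2R}=\langle F,W\rangle^2\,\mathbb E\,\sigma_o\sigma_v\qquad(|v|>2R).$$
The $t$-step transition probabilities on the tree are at most $\rho^t$. Hence
$$\langle F,P^tF\rangle-\langle F,W\rangle^2\langle\sigma_o,P^t\sigma_o\rangle=O_F(\rho^t).$$
A signed measure on $[-1,1]$ with moments $O(\rho^t)$ is supported in $[-\rho,\rho]$, because its Stieltjes transform extends analytically to $|z|>\rho$. So if $\Pi$ is the spectral projection of $P$ onto the complement of $[-\rho,\rho]$, then
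$$\|\Pi F\|^2=\langle F,W\rangle^2\|\Pi\sigma_o\|^2.$$
By density this holds on all of $\mathcal H$. Thus $\Pi$ vanishes on $W^\perp$. ∎

*Proof of Theorem 2.1.*

**1. The local limit.** Put
$$Z=\sum_{j\ge0}q^{-j}\sum_{|v|=j}\xi_v\sigma_v,$$
and let $Z^{(k)}$ be the part with $j\ge k$. For $k\ge1$,
$$Z^{(k)}=\sum_{j\ge k}q^{-j}\sum_{|v|=j}(\xi_v-\beta)\sigma_v+\frac{\beta d}q\sum_{j\ge k}\lambda^jW_j.$$
The terms have summable $L^2$ norms, so the series converge almost surely and in $L^2$. With $b_k=\beta d\lambda^k/(2\phi q)$, (A.1) gives
$$\|Z^{(k)}-b_k\sigma_o\|_2^2\le C\beta q^{-k}+C\phi b_k^2. \tag{A.2}$$
The probability of a label at some level below $k$ is at most $2\beta q^k$.

Given $\sigma$, the level sums are independent, and their atoms have mass at most $\max\{\beta,1-\beta\}$. Lévy's theorem says that a convergent series of independent variables has no atoms if the product of their largest atom masses is zero. Hence $Z$ has no atoms.

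The tree Laplacian of $q^{-|v|}$ is $(q-q^{-1})\delta_o$. So $U=Z/(q-q^{-1})$ solves $d(I-P)U=\xi_o\sigma_o$ in $\mathcal H$. By Lemmas A.1(c) and A.2, one interval $[\gamma_1,2d]$ with $\gamma_1>0$ contains both the spectrum of $d(I-P)$ on $\mathcal H$ and that of $\mathcal L$ on mean-zero functions.

Approximate $1/x$ uniformly on this interval by polynomials. Since $\bar y\to0$ in probability, $u$ and $U$ are approximated in mean square by the same local functions of $\xi\sigma$. Thus $(G,\sigma,\xi,u)$ converges locally in probability to the tree marked by $(\sigma,\xi,U)$. In particular,
$$\operatorname{acc}(u)\to\mathrm{Acc}_P=\mathbb P(\sigma_oZ>0).$$

**2. Proof of (2.2).** We may assume $\phi\le\beta^\kappa$. Then $y=\beta^{1+\kappa}/\phi$ lies in $[\beta,1)$. Let $k\ge1$ be minimal with $q^{-k}\le y$. Then $\lambda^k\ge(\beta/q)^\kappa$, so $b_k\ge cy$. By (A.2) and Chebyshev's inequality,
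$$\mathbb P(\sigma_oZ\le0)\le2\beta q^k+\frac{C\beta q^{-k}}{b_k^2}+C\phi\le\frac{C\beta}y+C\phi\le C\phi\beta^{-\kappa}.$$

**3. Proof of (2.3).** Let $\mathcal C$ be the open cluster of $o$. Write $\sigma_oZ=A+Y$, where $A=\sum_{v\in\mathcal C}q^{-|v|}\xi_v$. Given $\mathcal C$, the variables $A$ and $Y$ are independent and $Y$ is symmetric.

Choose $k\ge1$ with $1/(8q)<\beta q^k\le1/8$. Since $\beta^\kappa\le\phi$, we have $b_k\le C\beta$, and so $\|Z^{(k)}\|_2\le C\beta$. For $v,v'\notin\mathcal C$, the conditional expectation $\mathbb E[\sigma_v\sigma_{v'}\mid\mathcal C]$ is either $0$ or $\mathbb E\,\sigma_v\sigma_{v'}\geq0$. The part of $Y$ at levels $\ge k$ therefore has conditional second moment at most $C\beta^2$. With probability at least $3/4$ there are no labels at lower levels. So $\mathbb P(|Y|\le K_1\beta\mid\mathcal C)\ge1/2$ for some $K_1(d)\ge2$.

Let $j\ge0$ be maximal with $q^{-j}>K_1\beta$. Then $\beta n_j\le1$, so $\mathcal C$ contains a label at level $j$ with probability at least $\beta n_j\lambda^j/2\ge c\beta^\kappa$. On this event $A>K_1\beta$. By the symmetry of $Y$,
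$$2\,\mathrm{Acc}_P-1=\mathbb E[\sigma_o\operatorname{sign}Z]\ge\mathbb P(|Y|<A)\ge c\beta^\kappa. \tag{A.3}$$
∎

*Proof of Proposition 2.2.* We may assume $\phi/\gamma$ is small. Work in $L^2(\pi)$, and let $P$ be the random walk matrix. Up to a positive factor, $u=(I-P)^{-1}f$, where $f$ is the difference of the $\pi$-densities of the two empirical label distributions. Direct computation gives $\|f\|_1=2$ and $\mathbb E\|f\|_2^2\le C(1+n/m)$. Also $\mathbb E\langle f,v\rangle^2\le C\|v\|_2^2$ for each fixed $v$.

Let $\hat\sigma$ be $\sigma$ centered and normalized. Then $\sigma\hat\sigma\ge1/\sqrt2$, and the Dirichlet energy of $\hat\sigma$ is at most $C\phi$. So the second eigenvalue satisfies $\gamma_2\le C\phi$, and the projection $\psi$ of $\hat\sigma$ onto the second eigenfunction satisfies $\|\hat\sigma-\psi\|_2^2\le C\phi/\gamma$. Write
$$u=\frac{\langle f,\psi\rangle}{\gamma_2\|\psi\|_2^2}\,\psi+\int_0^\infty e^{-t(I-P)}f'\,dt,$$
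where $f'$ is the component of $f$ orthogonal to $\psi$.

By Chebyshev's inequality, $\langle f,\psi\rangle\ge1$ except with probability $C\phi/\gamma$, and $\sigma\psi\ge1/2$ outside a set of measure $C\phi/\gamma$. Where both hold, $\sigma$ times the first term is at least $c/\phi$. Since $\mathbb E\|f'\|_1\le C$, the expected $L^1$ norm of the second term is at most
$$C\int_0^\infty\min\big\{1,\,e^{-\gamma t}\sqrt{1+n/m}\big\}\,dt\le\frac C\gamma\log\Big(2+\frac nm\Big).$$
Markov's inequality completes the proof. ∎

### A.3 Proofs for Section 2.2

We pass to the non-backtracking form of the Laplace equation. For functions on $H$, norms $\|\cdot\|_p$ are taken with respect to the uniform probability measure, and $\langle\cdot\rangle_s$ is the average over $H_s$.

Let $\bar h$ be the partner of $h$, and put $Rw(h)=w(\bar h)$. Order the half-edges at each vertex cyclically, and let $Jw(h)$ be the value of $w$ at the successor of $h$. The matrix
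$$B=\frac1q\sum_{k=1}^qJ^kR$$
is doubly stochastic.

Given $u:X\to\mathbb R$, define its *messages* by
$$g(h)=\frac{q\,u(x)-u(y)}{q-1},\qquad h\text{ at }x,\quad\bar h\text{ at }y.$$
Then $u(x)=(q\,g(h)+g(\bar h))/d$. If $u$ is harmonic at $x$, substitution gives
$$g(h)=Bg(h)\ \text{ for all }h\text{ at }x,\qquad\sum_{h\text{ at }x}g(\bar h)=d\,u(x). \tag{A.4}$$

The first lemma shows that a bound on most of the messages controls their tails.

**Lemma A.3.** *For $r\in(0,1)$ there are $\alpha\in(0,1)$ and $K$, depending only on $r$ and $d$, such that the following holds with high probability. Suppose $u$ is harmonic outside at most $\beta n$ vertices, and $|g|>1$ on at most $\alpha|H|$ half-edges. Then, with $M=\beta^{-1/r}$,*
$$\frac1{|H|}\sum_h\min\{|g(h)|,M\}^r\le K.$$
*In particular, $|g|>M$ on at most $K\beta|H|$ half-edges.*

*Proof.* Put $\nu(h)=|g(h)|+|g(\bar h)|$, which depends only on the edge. For $h$ at $x$ and $\bar h$ at $y$,
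$$|u(x)|\le\nu(h)\le3(|u(x)|+|u(y)|). \tag{A.5}$$
Let $\nu_1(x)\ge\dots\ge\nu_d(x)$ be the values of $\nu$ at $x$, attained at $h_1,\dots,h_d$.

Suppose $u$ is harmonic at $x$. By (A.4),
$$\sum_{j\ge2}g(\bar h_j)=q\,g(h_1),\qquad\sum_{j\ge2}g(h_j)=g(\bar h_1)+(q-1)g(h_1).$$
The triangle inequality then gives $\nu_1\le\nu_2+\dots+\nu_d$.

Let $\Phi(z)=\min\{z,M\}^r$ and
$$\Gamma(x)=\sum_{j\ge2}\Phi(\nu_j(x))-\Phi(\nu_1(x)).$$
The function $\Phi$ is nondecreasing, concave and subadditive. By concavity, $\Phi(a)+\Phi(b)-\Phi(a+b)$ is nondecreasing in each variable. Take $a=\nu_2$ and $b=\nu_3+\dots+\nu_d$, which are both at least $|u(x)|$. We obtain
$$\Gamma(x)\ge2\Phi(|u(x)|)-\Phi(2|u(x)|)\ge(2-2^r)\Phi(|u(x)|).$$
At an exceptional vertex, the last lower bound holds after subtracting $M^r=1/\beta$. With $I=\sum_x\Phi(|u(x)|)$, this gives
$$\sum_x\Gamma(x)\ge(2-2^r)I-n. \tag{A.6}$$

For an upper bound, let $E_z$ be the set of edges with $\nu>z$ and $V_z$ the set of their endpoints. Then
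$$\sum_x\Gamma(x)=2\int_0^\infty(|E_z|-|V_z|)\,d\Phi(z).$$
Choose $\eta=(2-2^r)/(24d)$ and $\alpha=\alpha_1(\eta,d)/(2d)$. For $z\ge2$, each edge of $E_z$ carries a message of modulus greater than $1$. So $|V_z|\le\alpha_1n$, and Lemma A.1(b) gives $|E_z|-|V_z|\le\eta|V_z|$. By (A.5), $\sum_h\Phi(\nu(h))\le6dI$. Therefore
$$\sum_x\Gamma(x)\le2dn+2\eta\sum_x\Phi(\nu_1(x))\le2dn+\tfrac12(2-2^r)I.$$
Together with (A.6), this bounds $I/n$. Since $\sum_h\Phi(|g(h)|)\le6dI$, the lemma follows. ∎

Call $w:H\to\mathbb R$ *$\beta$-harmonic* if $w=Bw$ outside at most $\beta|H|$ half-edges. The next proposition gives independence of incoming messages, uniformly over such functions.

**Proposition A.4.** *Fix $0<\beta\le1/2$ and $\mu\ge\beta$, and put $\Lambda=\log(1/\beta)$. With high probability, every $\beta$-harmonic $w$ with $\|w\|_\infty\le\beta^{-2}$ and $\|w\|_1\le\mu$ satisfies, for $s=\pm$ and $1\le j\le d$,*
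$$\Big|\Big\langle\exp\Big(i\sum_{k=0}^{j-1}J^kRw\Big)\Big\rangle_s-\Big((1-\phi)\langle e^{iw}\rangle_s+\phi\langle e^{iw}\rangle_{-s}\Big)^j\Big|\le C\Lambda\beta^{1/3}\mu^{2/3}.$$

By a union bound over finitely many dyadic values of $\mu$, one may take $\mu=\beta+\|w\|_1$ simultaneously for all $w$.

*Proof.* We may assume $\mu\le\beta^{-1/2}$, since otherwise the bound is trivial. Put $\varepsilon=\frac12(\beta/\mu)^{1/3}$. Then $\frac12\sqrt\beta\le\varepsilon\le\frac12$, and the claimed error is $C\Lambda\varepsilon\mu$.

**1. Reduction to covariances.** It suffices to prove
$$|\langle a\,Rb\rangle_s-\langle a\rangle_s\langle Rb\rangle_s|\le C\Lambda\varepsilon\mu \tag{A.7}$$
for the pairs
$$(a,b)=\big(1-e^{iw},\ \mathbf 1_{H_\pm}\big)\quad\text{and}\quad(a,b)=\Big(\exp\Big(i\sum_{k=1}^jJ^kRw\Big),\ 1-e^{iw}\Big),\quad1\le j\le q.$$
Indeed, $\langle Rv\rangle_s=\sum_{s'}\langle v\,R\mathbf 1_{H_s}\rangle_{s'}$ for every $v$. Also $\langle R\mathbf 1_{H_s}\rangle_{s'}$ equals $1-\phi$ if $s'=s$ and $\phi$ otherwise. So the first kind of pair gives the case $j=1$. Since $J$ preserves $\langle\cdot\rangle_s$, the second kind gives the step from $j$ to $j+1$.

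Fix $s$ and one of these finitely many forms of $(a,b)$. In each case $|a|,|b|,|a(h)b(h')|\le2$ and $\langle|a|\rangle_s\langle R|b|\rangle_s\le2\mu$.

**2. Resampling.** Given $G$, select at most one half-edge from each edge, independently over edges. Each half-edge in $H_s$ is selected with probability $\varepsilon$, and no others are selected. Let $A$ be the selected set, $A'$ the set of partners, and $U=A\cup A'$. Let $\mathcal F$ be generated by $A$, $A'$ and the pairing outside $U$.

Since $A\subset H_s$, changing the bijection $A\to A'$ preserves the number of edges between the classes. It also preserves the probability of selecting $A$. Hence, given $\mathcal F$, this bijection is uniform.

Write $\operatorname{av}_A$ for the average over $A$, and set
$$\operatorname{Cov}_A(a,b)=\operatorname{av}_A(a\,Rb)-\operatorname{av}_A(a)\operatorname{av}_{A'}(b).$$
We use Proposition 1.1 of Chatterjee (2007): if $c_{ij}\in[0,1]$, $\pi$ is a uniform permutation and $Y=\sum_ic_{i\pi(i)}$, then
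$$\mathbb P(|Y-\mathbb EY|\ge y)\le2\exp\big(-y^2/(4\mathbb EY+2y)\big).$$
Let $a',b'$ be $\mathcal F$-measurable, with $|a'(h)b'(h')|\le2$ and $\operatorname{av}_A|a'|\operatorname{av}_{A'}|b'|\le\mu'$. Apply the inequality to the positive and negative parts of the real and imaginary parts of $a'(h)b'(h')/2$. This gives
$$\mathbb P\big(|\operatorname{Cov}_A(a',b')|\ge8x\mid\mathcal F\big)\le8\exp\Big(-\frac{|A|x^2}{4\mu'+2x}\Big). \tag{A.8}$$

**3. A small net.** The operators $R_0=R\mathbf 1_{U^c}$ and $B_0=B\mathbf 1_{U^c}$ are $\mathcal F$-measurable. Choose $\ell\le C\Lambda$ with $q^{-\ell}\le\beta^9/2$. Let $\mathcal E\in\mathcal F$ be the event that
$$|A|\ge\varepsilon N/2\qquad\text{and}\qquad\sum_{h,h'}B_0^\ell(h,h')^2\le\beta^9|H|.$$
Consider all functions
$$B_0^\ell v+\sum_{k<\ell}B_0^kf,\qquad\|v\|_\infty\le\beta^{-2},\quad\|f\|_\infty\le2\beta^{-2},\quad|\operatorname{supp}f|\le\beta|H|. \tag{A.9}$$

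On $\mathcal E$, at most $\beta|H|$ singular values of $B_0^\ell$ exceed $\beta^4$. So $B_0^\ell v$ is within $\beta^2$, in $\|\cdot\|_2$, of a ball of radius $\beta^{-2}$ in an $\mathcal F$-measurable subspace of dimension at most $\beta|H|$. This ball has a $\beta^2$-net of size at most $(3\beta^{-4})^{\beta|H|}$. There are at most $(e/\beta)^{\beta|H|}$ supports for $f$, and we round its values to multiples of $\beta^2/\ell$.

Thus on $\mathcal E$ the family (A.9) has an $\mathcal F$-measurable $3\beta^2$-net $\mathcal N$ in $\|\cdot\|_1$, with $|\mathcal N|\le\exp(C\beta\Lambda n)$.

For $w'\in\mathcal N$, define $(a',b')$ as in Step 1, with $w'$ and $R_0$ in place of $w$ and $R$. Given a constant $C_1$, apply (A.8) with $\mu'=C_1\Lambda\mu$ and $x=C_2\Lambda\varepsilon\mu$. Since $\varepsilon^3\mu=\beta/8$, the exponent has magnitude at least
$$\frac{C_2^2}{4C_1+C_2}\cdot\frac{\beta\Lambda N}{16}.$$
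For large $C_2$ this permits a union bound over $\mathcal N$. So the following event $\mathcal G$ has probability $1-o(1)$: if $\mathcal E$ holds, then for every $w'\in\mathcal N$,
$$\operatorname{av}_A|a'|\operatorname{av}_{A'}|b'|\le C_1\Lambda\mu\quad\Longrightarrow\quad|\operatorname{Cov}_A(a',b')|\le8C_2\Lambda\varepsilon\mu. \tag{A.10}$$

**4. Comparison with the original graph.** Fix a graph $G$ satisfying Lemma A.1(a) with radius $\ell+3$, and fix an admissible $w$ on it. Only the selection is now random.

All but $o(n)$ rows of $B^\ell$ have $q^\ell$ entries equal to $q^{-\ell}$, and $0\le B_0^\ell\le B^\ell$ entrywise. By Chebyshev's inequality, with probability $1-o(1)$ the event $\mathcal E$ holds, and the averages over $A$ of $a$, $Rb$, $a\,Rb$, $|a|$ and $R|b|$ are within $o(1)$ of their averages over $H_s$. These errors are uniform in $G$ and $w$.

Let $w^0$ be the function (A.9) with $v=w$ and $f=w-Bw$. Iterating $w=B_0w+f+B(\mathbf 1_Uw)$ gives
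$$w-w^0=\sum_{k<\ell}B_0^kB(\mathbf 1_Uw).$$
Also $|Rw-R_0w^0|\le R(\mathbf 1_U|w|+|w-w^0|)$. So the pair $(a^0,b^0)$ built from $w^0$ and $R_0$ satisfies
$$|a-a^0|,\ |b-b^0|\le q\Delta,\qquad\text{where}\quad\Delta=\sum_{k=1}^{\ell+1}B^k(\mathbf 1_U|w|).$$

If the ball around $h$ is a tree, then $\Delta(h)$ does not involve the edge of $h$, so it is independent of $\mathbf 1_U(h)$. Hence
$$\mathbb E\|\mathbf 1_U\Delta\|_1\le4\varepsilon^2(\ell+1)\mu+o(1).$$
By Markov's inequality, with probability at least $1/2$ the averages of $\Delta$ over $A$ and $A'$ are at most $C\Lambda\varepsilon\mu$. Replacing $w^0$ by a nearest $w'\in\mathcal N$ changes $a^0,b^0$ on these sets by at most $C\beta^2/\varepsilon\le C\varepsilon\mu$ on average.

For large $n$ and a suitable $C_1(d)$, the following therefore hold together with probability at least $1/3$: the event $\mathcal E$, the hypothesis of (A.10) for $w'$, and
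$$\big|\operatorname{Cov}_A(a',b')-\big(\langle a\,Rb\rangle_s-\langle a\rangle_s\langle Rb\rangle_s\big)\big|\le C\Lambda\varepsilon\mu.$$
If $w$ violates (A.7) with a large enough constant, then $\mathcal G$ fails on this event. So the probability that $G$ admits any violating $w$ is at most $3\,\mathbb P(\mathcal G^c)+o(1)=o(1)$. ∎

*Proof of Theorem 2.3.* Put
$$r=\frac1{1+\delta/4},\quad\kappa_*=\min\{\kappa,\tfrac15\},\quad\tau=\beta^{1-\delta},\quad\theta=\frac{\tau^{\kappa_*}}\phi,\quad T=\tau^{-1/5}.$$
We must show $\operatorname{sep}(u)\le C\theta$. We may assume that $\theta$ is smaller than a constant depending on $d$ and $\delta$. Since $\tau^{1/5}\le\theta$, this makes $\beta$ small as well.

Take $\alpha,K,M$ from Lemma A.3. We work on the event where that lemma holds and Proposition A.4 holds with $\beta'=(1+dK)\beta$. The rest of the proof is deterministic.

**1. Normalization.** Increasing affine maps of $u$ preserve $\operatorname{sep}(u)$ and act in the same way on $g$. Choose a shortest closed interval containing all but at most $\alpha|H|$ of the messages, and center it at $0$.

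If it has length zero, apply Lemma A.3 to large multiples of $u$. This shows that $u=0$ outside $C\beta n$ vertices, so $\operatorname{sep}(u)\le C\beta$ and we are done. Otherwise rescale the interval to $[-1,1]$.

Let $w$ be $g$ truncated to $[-M,M]$. By Lemma A.3 and (A.4), $w$ is $\beta'$-harmonic, and
$$\big\||w|^r\big\|_1\le K,\qquad\|w\|_1\le KM^{1-r}=K\beta^{-\delta/4}. \tag{A.11}$$
By minimality of the interval,
$$\text{every interval of length }1\text{ misses at least }\alpha|H|/2\text{ of the values of }w. \tag{A.12}$$

Let $v(x)=\sum_{h\text{ at }x}w(\bar h)$. By (A.4), $v=d\,u$ outside $C\beta n$ vertices, so it suffices to bound $\operatorname{sep}(v)$. Let $\psi_s$ be the characteristic function of $v$ on $X_s$, and set
$$\chi_s(t)=\langle e^{itw}\rangle_s,\qquad\tilde\chi_s=(1-\phi)\chi_s+\phi\chi_{-s},\qquad E(t)=\tau^{1/3}t^{2/3}.$$

For $\tau\le t\le T$ we have $\|tw\|_\infty\le\beta^{-3/2}\le(\beta')^{-2}$. So Proposition A.4 applies to $tw$, with error at most $C\beta^{1/3-\delta/6}t^{2/3}\log(1/\beta)$. The exceptional set in $w=Bw$ contributes only $O(\beta)$ more. For small $\beta$ we obtain
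$$|\chi_s(qt)-\tilde\chi_s(t)^q|\le E(t),\qquad|\psi_s(t)-\tilde\chi_s(t)^d|\le E(t)\qquad(\tau\le t\le T). \tag{A.13}$$
Since $r\ge3/4$, (A.11) also gives
$$|1-\chi_s(t)|+|1-\psi_s(t)|\le Ct^{3/4}\qquad(0\le t\le1). \tag{A.14}$$

**2. An initial bound.** Put $a=1-(\chi_++\chi_-)/2$ and $D=(\chi_+-\chi_-)/2$, so that $\tilde\chi_\pm=1-a\pm\lambda D$. For $\tau\le t\le1$, expand (A.13) using (A.14):
$$a(qt)=q\,a(t)+O(t^{3/2}+E(t)),\qquad D(qt)=q\lambda D(t)+O(t^{3/2}+E(t)). \tag{A.15}$$
The first relation gives
$$\frac{|a(t)|}t\le\frac{|a(qt)|}{qt}+C\big(t^{1/2}+(\tau/t)^{1/3}\big).$$
Iterate until the argument exceeds $1$. The errors form two geometric series, so $|a(t)|\le Ct$ on $[\tau,1]$.

For $|z|=1$ we have $|z^q-1-q(z-1)|\le q^2(1-\operatorname{Re}z)$. Take $z=e^{itw}$ and average over each class. This gives
$$|D(qt)-qD(t)|\le q^2\operatorname{Re}a(t)\le Ct.$$
Compare with the second relation in (A.15). Since $1-\lambda=2\phi$ and $E(t)\le t$, we get
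$$|D(t)|\le Ct/\phi\qquad(\tau\le t\le1). \tag{A.16}$$

**3. Contraction.** By (A.13), $|D(qt)|\le q\lambda|D(t)|+E(t)$. Put $Q(t)=|D(t)|/(\tau^{\kappa_*}t^{1-\kappa_*})$. Since $\lambda\le q^{-\kappa_*}$,
$$Q(qt)\le Q(t)+(\tau/t)^{1/3-\kappa_*}.$$
By (A.16), $Q\le C/\phi$ on $[\tau,q\tau]$. The errors are summable because $1/3-\kappa_*\ge2/15$. Therefore
$$|D(t)|\le C\theta\,t^{1-\kappa_*}\qquad(\tau\le t\le T). \tag{A.17}$$

**4. Anti-concentration.** Let $p(t)=\max_s|\chi_s(t)|$. We claim that $p\le1-c$ on $[1,q]$ whenever $\theta$ is small enough.

If not, there is a sequence of instances, with $d$ and $\delta$ fixed, along which $\theta\to0$ and $\max_{[1,q]}p\to1$. The laws of $w$ on the two classes are tight by (A.11). By (A.17), along a subsequence $\chi_+$ and $\chi_-$ converge locally uniformly to one characteristic function $\chi$. By (A.13), $\chi(qt)=\chi(t)^q$ for all $t>0$. Also $|\chi(t_1)|=1$ for some $t_1\in[1,q]$.

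It follows that $|\chi(q^{-k}t_1)|=1$ for every $k$. So for every $k$, the limit law is supported on a translate of $(2\pi q^k/t_1)\mathbb Z$. It is therefore a point mass, which contradicts (A.12). This proves the claim.

By (A.13), $p(qt)\le p(t)^q+E(t)$, and $E(t)\le E(T)=\tau^{1/5}\le\theta$. For small $\theta$, a bounded number of iterations gives a constant $t_0$ with $p\le q^{-2}$ on $[t_0,qt_0]$. By induction the same bound holds on $[t_0,T]$. There we then have $p(qt)\le q^{-2}p(t)+E(t)$, and a second induction gives $p(t)\le(t_0/t)^2+2E(t)$. Since $TE(T)=1$,
$$\int_0^Tp(t)\,dt\le C. \tag{A.18}$$

**5. Fourier inversion.** We use the smoothing inequality
$$\operatorname{sep}(v)\le C\int_0^T\frac{|\psi_+-\psi_-|}t\,dt+\frac CT\int_0^T(|\psi_+|+|\psi_-|)\,dt. \tag{A.19}$$
To obtain it, add to both laws an independent variable $Y/T$, where $\mathbb E|Y|<\infty$ and the characteristic function of $Y$ is supported in $[-1,1]$. Fourier inversion bounds the distance between the smoothed laws by the first term. Esseen's concentration inequality (Petrov, 1975, Chapter III) says that a law with characteristic function $\psi$ gives mass at most $CT^{-1}\int_0^T|\psi|$ to any interval of length $1/T$. This bounds the smoothing error by the second term.

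By (A.14), the range $t\le\tau$ contributes at most $C\tau^{3/4}$ to (A.19). On $[\tau,T]$, (A.13) and (A.17) give
$$|\psi_+-\psi_-|\le C\theta\,p(t)\,t^{1-\kappa_*}+2E(t),\qquad|\psi_s|\le p(t)+E(t).$$
Using (A.18) and $\kappa_*\le1/5$, we conclude that $\operatorname{sep}(v)\le C\theta+C\tau^{1/5}\le C\theta$. ∎

*Proof of Corollary 2.4.* If $\beta=\beta_c^{\,a}$, then $\beta^\kappa=\phi^a$, and $\beta\le\phi$ for small $\phi$. For $a<1$, (2.2) gives $1-\mathrm{Acc}_P\le C\phi^{1-a}$. For $a>1$, choose $\delta$ with $(1-\delta)a>1$. Theorem 2.3 then gives $0\le\mathrm{Acc}_*-\frac12\le C\phi^{(1-\delta)a-1}$.

Part 2 follows from (2.3) and Theorem 2.3, since $\delta$ is arbitrary. Part 3 follows from Theorem 2.3 alone. ∎

### A.4 Proofs for Section 2.3

*Proof of Theorem 2.5.* We use the notation of Section A.2 and put $S=\operatorname{sign}Z$. Since $Z$ has no atoms, $v_t$ converges locally to
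$$V=P^tS+\frac1d\sum_{j<t}P^j(\xi_o\sigma_o).$$
By Lemma A.2 and the choice of $t$,
$$\|V-bW\|_1\le\rho^t+t\beta\le C\beta\log(1/\beta),\qquad\text{where}\quad b=\omega^t\,\frac{\langle S,W\rangle}{\|W\|_2^2}. \tag{A.20}$$

We now bound $b$ from below. Given $\sigma_o$ and $\xi$, the signs can be generated outward from the root as increasing functions of independent uniform variables, because $\lambda>0$. The variable $S$ is increasing in the signs. Harris's inequality therefore gives $\mathbb E[S\sigma_v]\ge\lambda^{|v|}\mathbb E[S\sigma_o]$. By (A.3), for small $\beta$,
$$\langle S,W\rangle\ge\mathbb E[S\sigma_o]\ge c\beta^\kappa.$$

With $z=\frac12\log q$, we have $\rho=1/\cosh z$ and $\omega=\cosh((1-2\kappa)z)/\cosh z$. The function $x\mapsto\log\cosh\sqrt x$ is concave and vanishes at $0$, and $1-2\kappa\ge3/5$. Hence $\omega\ge\rho^{16/25}$, and so $b\ge c\beta^{21/25}$.

By (A.20), $\|V/b-W\|_1\to0$ as $\beta\to0$. The law of $(\sigma_o,W)$ does not depend on $\beta$, so (A.1) gives
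$$\limsup_{\beta\to0}\mathbb P(\sigma_oV\le0)\le\mathbb P(\sigma_oW\le0)\le\frac{4\phi}{q\lambda^2-1}.$$
By local convergence, this bounds the limiting error of the rule that assigns $\{v_t>0\}$ to $X_+$. If that rule makes $k$ errors, then $\#\{v_t>0\}$ differs from $n/2$ by at most $k$. Imposing the volume constraint therefore changes at most $k$ decisions, and at most doubles the error. ∎
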